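# Multiple-Play Bandits with Adversarial Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotically optimal algorithms for the Position-based model (PBM) rely on examination probabilities that are the same for all users. We ask what the optimal regret becomes when the items are fixed but an adaptive adversary decides, at each round, how much attention each position receives. The regret remains logarithmic, and we determine its exact worst-case constant in four settings: attention is either known or hidden, and either bounded away from zero or arbitrary. Three constants have closed forms and the fourth is the value of a convex program. Arbitrary attention can multiply the regret by nearly the length of the list, but hiding it from the learner then costs a further factor of at most $6/5$. In each setting, one algorithm attains both the worst-case constant and the optimal constant of every stationary PBM.

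## 1 Introduction

The attention paid to a web page is far less stable than the appeal of its content. It varies with the hour, the device and the share of automated traffic, and the bottom of a list may go unseen for long periods. A ranking system that records a drop in clicks cannot tell whether it has shown worse items or met less attentive users.

Lagrée, Vernade and Cappé [10] studied bandits in the PBM, where item $k$ in position $l$ is clicked with probability $\kappa_l\theta_k$. They took the examination probabilities $\kappa_l$ to be known and constant, and their lower bound contains no term for ordering the best items. Komiyama, Honda and Takeda [9] found the optimal constant, in variational form, when $\kappa$ is constant but unknown. TopRank [11] handles a wider class of stationary click models without an optimal constant. The optimal constant for an observed, identically distributed browsing depth was obtained recently in [15].

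One way to drop stationarity is to let all clicks be adversarial. For $K$ items and $L$ positions, the algorithm of [3] then has regret $O(L\sqrt{KT})$, and logarithmic regret in a stationary PBM. Limited attention windows are studied in [1], under a different model in which the user selects a favorite item within the window.

Closest to our question is work on a single position. A known time-varying multiplier of the rewards was considered in [14], and a hidden adversarial one by Lykouris, Mirrokni and Paes Leme [13]. The latter prove the bounds $O(\sum_k K\log(KT)/\Delta_k)$ and $O(K\log T/\min_k\Delta_k)$, where $\Delta_k=1-\theta_k/\theta_1$ for $k\ge2$, and show that standard algorithms are not robust to such scaling. They do not identify the optimal constant.

We let the adversary choose the whole examination profile, subject only to its being nonincreasing along the list. This raises a difficulty that has no counterpart with one position. An item is cheapest to test low in the list, but the adversary can withhold attention there while the learner still has to fill the top correctly. We compute exactly what this costs, and show that protection against it is asymptotically free when the users happen to be stationary.

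Section 2 presents the model and an estimator that the adversary cannot bias. Section 3 gives the lower bound and evaluates it. Section 4 gives the matching algorithm, and Section 5 compares the constants on examples. Proofs are completed in the appendices.

## 2 Setting and Parameter Estimation

There are $K\ge2$ items with parameters $\theta\in\Theta=(0,1)^K$, and $L\le K$ positions. The learner knows the horizon $T$. We write $d(p,q)$ for the Bernoulli Kullback-Leibler divergence, and
$$h(x,y)=y-x-x\log(y/x)$$
for the Poisson one. The function $h$ is homogeneous of degree one.

At round $t$, the adversary uses the entire past to choose the law $\nu_t$ of an examination vector $Y(t)\in\{0,1\}^L$. Its coordinates may be dependent, and their means must satisfy
$$1\ge\kappa_1(t)\ge\dots\ge\kappa_L(t)\ge0 .$$
The learner draws a list $A(t)$ of $L$ distinct items, independently of $Y(t)$ given the past. It observes $Z_l(t)=X_l(t)Y_l(t)$ for each $l$, where the $X_l(t)$ are fresh independent Bernoulli variables with means $\theta_{A_l(t)}$. A *stationary PBM* is the case where the $Y_l(t)$ are independent with constant means $\kappa_1>\dots>\kappa_L>0$.

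The list $a^*$ of the $L$ best items in decreasing order is optimal at every round, and the regret is
$$R(T)=\sum_{t=1}^T\sum_{l=1}^L\kappa_l(t)\,(\theta_{a^*_l}-\theta_{A_l(t)}).$$
Exact constants are stated for $\theta_1>\dots>\theta_K$, so that $a^*=(1,\dots,L)$.

For $k\ge j$, let $v_{k,j}$ be the list that starts with $(1,\dots,j-1,k)$ and continues with the unused items in increasing order. Two bounds on the regret of one round will be used:

- **(F1)** A list whose first $j-1$ items are optimal costs at most $L\kappa_j(t)$.
- **(F2)** The list $v_{k,j}$ costs at most $\kappa_j(t)(\theta_j-\theta_k)$, since every other position holds an item at least as good as in $a^*$.

Attention is *known* if $\kappa(t)$ is revealed before $A(t)$ is chosen, and *hidden* otherwise. Let $R_T^\gamma(\theta)$ be the supremum of $\mathbb E R(T)$ over adversaries that keep $\kappa_L(t)\ge\gamma$. Attention is *persistent* if $\gamma$ is an unknown element of $\Gamma=(0,1]$, and *arbitrary* if $\Gamma=\{0\}$. This gives four settings.

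**Definition 1.** An algorithm is *uniformly efficient* if $R_T^\gamma(\theta)=o(T^\alpha)$ for all $\theta\in\Theta$, $\gamma\in\Gamma$ and $\alpha>0$.

Our estimates come from *races*. When attention is hidden, the set of contestants is $V=\{1,\dots,K\}$. When it is known, we add a fictitious contestant $0$ with $\theta_0=1$.

A race is specified by a position $j$, a law $p$ on $V$ and a length $N$. At each round a contestant is drawn from $p$. A real item is displayed in position $j$ and scores if it is clicked there. Contestant $0$ scores if an auxiliary coin of bias $\kappa_j(t)$ shows heads. The race ends at the $N$-th score. In the analysis we continue the game after round $T$ with $\kappa_l(t)=1$, so that all races end.

**Lemma 2.** *Whatever the adversary, conditionally on the history at the start of a race, the $N$ scorers are independent with law $q_k=p_k\theta_k/\langle p,\theta\rangle$. The expected sum of $\kappa_j(t)$ over the rounds of the race is $N/\langle p,\theta\rangle$.*

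Conditioning on the occurrence of an event to remove an arbitrary baseline rate is the idea of Cox's partial likelihood [4]. The use of clicks as a clock appears in [13].

## 3 Lower Bound on the Regret

### 3.1 Existing results for stationary attention

For a stationary PBM with known $\kappa$, Theorem 6 of [10] states that an algorithm with regret $o(T^\alpha)$ for all $\theta$ and $\alpha>0$ satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E R(T)}{\log T}\ge\sum_{k>L}\min_{l\le L}\frac{\Delta_{v_{k,l}}}{d(\kappa_l\theta_k,\kappa_l\theta_L)},\tag{1}$$
where $\Delta_a$ is the regret of one play of $a$. We need a formulation that also covers hidden $\kappa$.

Arrange the items in a tree in which the parent of $k\ge2$ is $\pi(k)=\min(k-1,L)$. The proper ancestors of $k$ are the items $j\le L$ with $j<k$. Let $\mathcal T_k$ be the subtree rooted at $k$. For $L\times K$ matrices of click probabilities, put
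$$\Delta_a(\rho)=\sum_l(\rho_{l,l}-\rho_{l,a_l}),\qquad D_a(\rho,\rho')=\sum_l d(\rho_{l,a_l},\rho'_{l,a_l}).$$
Let $\mathcal K$ be the set of nonincreasing vectors of $[0,1]^L$ if attention is hidden, and $\{\kappa(1)\}$ if it is known. Define
$$\Lambda_\delta(\rho)=\Big\{\kappa'\lambda^\top:\ \kappa'\in\mathcal K,\ \lambda\in[0,1]^K,\ \max_l|\kappa'_l\lambda_l-\rho_{l,l}|\le\delta,\ \exists k\ge2:\lambda_k\ge\lambda_{\pi(k)}\Big\}$$
and, with the convention $0\cdot\infty=0$,
$$f(\rho)=\inf_{c\succeq0}\sum_{a\ne a^*}c_a\Delta_a(\rho)\quad\text{s.t.}\quad\sum_{a\ne a^*}c_aD_a(\rho,\rho')\ge1\quad\forall\rho'\in\Lambda_0(\rho).\tag{2}$$

**Proposition 3.** *An algorithm with regret $o(T^\alpha)$ for every $\alpha>0$ in every stationary PBM satisfies $\liminf_T\mathbb E R(T)/\log T\ge f(\kappa\theta^\top)$.*

This is the Graves-Lai bound [7], specialized as in [9, 10]. Appendix B includes a short proof under our conventions. For known $\kappa$, the constant $f$ is at most the right-hand side of (1). To see this, give each minimizing list $v_{k,l}$ the weight $1/d(\kappa_l\theta_k,\kappa_l\theta_L)$.

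### 3.2 The adversarial lower bound step by step

**Step 1: Choosing the attention process.** Fix a small $\varepsilon>0$ and let the $Y_l(t)$ be independent. In the persistent setting, take $\kappa_l(t)=\varepsilon^l$. In the arbitrary setting, divide the horizon into $L$ nearly equal periods and take $\kappa_l(t)=\varepsilon^l\mathbf 1\{l\le m\}$ in period $m$. Attention then moves down the page one position at a time.

For $k>j$, a round has *type* $(k,j)$ if $\kappa_j(t)>0$ and the list starts with $(1,\dots,j-1,k)$. Such a round costs at least $\varepsilon^j(\theta_j-\theta_k-2\varepsilon)$. In all other rounds, the list agrees with $a^*$ wherever attention is positive.

**Step 2: Computing the information.** An alternative parameter $\lambda$ can be paired with the attention $\kappa'_l(t)=\kappa_l(t)\theta_l/\lambda_l$, which is admissible for small $\varepsilon$. Rounds without a type then carry no information. A round of type $(k,j)$ contributes
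$$\varepsilon^j\big(h(\theta_k,\lambda_k\theta_j/\lambda_j)+O(\varepsilon)\big)\tag{3}$$
to the divergence between the two environments. This follows from $d(ux,uy)=u\,h(x,y)+O(u^2)$.

**Step 3: Variational form.** The four settings are encoded by two maps.

- The *reference* of position $j$ is $r(j)=0$ if attention is known, and $r(j)=j$ if it is hidden.
- The *depth* available for certifying position $m$ is $\ell(m)=L$ if attention is persistent, and $\ell(m)=m$ if it is arbitrary.

A *plan* is a family $n_{k,j}\ge0$ indexed by $j\le L$ and $j\le k\le K$. It represents the attention given to item $k$ in position $j$, in units of $\log T$. When attention is hidden we set $n_{j,j}=0$. For $\lambda\in(0,\infty)^V$, let
$$I_\ell(n;\theta,\lambda)=\sum_{j\le\ell}\sum_{k\ge j}n_{k,j}\,h\Big(\theta_k,\ \lambda_k\frac{\theta_{r(j)}}{\lambda_{r(j)}}\Big).$$
The plan is *feasible for $\theta$* if
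$$I_{\ell(m)}(n;\theta,\lambda)\ge1\qquad\text{whenever }1\le m\le L,\ k>m\text{ and }\lambda_k\ge\lambda_m.\tag{4}$$
Its *cost* is $\sum_{k,j}n_{k,j}(\theta_j-\theta_k)$. We denote by $C(\theta)$ the infimum of the costs of feasible plans. By homogeneity, $C(\theta)$ is unchanged when all of $(\theta_k)_{k\in V}$ are multiplied by a constant.

**Lemma 4.** *Every feasible plan satisfies*
$$\sum_{j\le\ell(m)}n_{k,j}\ge\frac1{h(\theta_k,\theta_m)}\qquad\text{for all }m\le L\text{ and }k>\ell(m).\tag{5}$$
*When attention is known, $C(\theta)$ is the least cost of a plan satisfying (5).*

**Theorem 5.** *In each of the four settings, every uniformly efficient algorithm satisfies*
$$\sup_{\gamma\in\Gamma}\ \liminf_{T\to\infty}\frac{R_T^\gamma(\theta)}{\log T}\ge C(\theta).$$

### 3.3 Lower bound in the four settings

We write $C_{\rm kp}$, $C_{\rm hp}$, $C_{\rm ka}$ and $C_{\rm ha}$ for the value of $C(\theta)$ under known or hidden, persistent or arbitrary attention.

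**Theorem 6.** *One has*
$$C_{\rm kp}=\sum_{k>L}\frac{\theta_L-\theta_k}{h(\theta_k,\theta_L)},$$
$$C_{\rm hp}=C_{\rm kp}+\sum_{l<L}\frac{\theta_l-\theta_{l+1}}{h(\theta_{l+1},\theta_l)},\qquad
C_{\rm ka}=C_{\rm kp}+\sum_{l<L}\ \sum_{k>l}\frac{\theta_l-\theta_{l+1}}{h(\theta_k,\theta_l)}.$$

The first constant pays only for discarding the suboptimal items. Hiding the attention adds one comparison for each pair of neighbors in the optimal list. Letting it vanish adds, for each $l<L$, a term for *every* item worse than $l$. In particular $C_{\rm hp}\le C_{\rm ka}$: intermittent attention that is announced is at least as harmful as persistent attention that is not.

One might expect the two difficulties to compound. They barely do.

**Theorem 7.** *For all $K$, $L$ and $\theta$,*
$$C_{\rm ka}\le C_{\rm ha}\le\tfrac65\,C_{\rm ka}\qquad\text{and}\qquad C_{\rm ha}\le L\,C_{\rm hp}.$$
*The first inequality is strict when $L\ge2$ and $K\ge3$.*

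The reason is that, by the time attention reaches position $m$, items $m$ and $k>m$ have both been compared with every item $j<m$. These compulsory comparisons link $k$ to $m$ through $m-1$ parallel paths. Together with the direct comparison, they provide more than five sixths of the information that would be available if $\kappa(t)$ were known.

## 4 Algorithm

Set $\tau=\log T$ and
$$b=\log\tau,\qquad\tau'=(1+1/b)\tau,\qquad N=\lceil\tau^4\rceil,\qquad B=\lceil b^2\rceil .$$
We assume $T$ is large enough for the probabilities below to be well defined.

**PBM-Race.** The algorithm guesses the optimal list, gathers an amount $\tau'$ of evidence for the guess, and commits. It has a fallback in case the data disagree. This architecture is borrowed from [5, 12].

Two features are specific to our problem. First, evidence is gathered from the top of the list downward. A race that stalls for lack of attention is then harmless, because the positions still in doubt receive no attention either. Second, the algorithm begins by trying to gather the evidence at the stationary price, in blocks that keep their value if stationarity later fails.

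> **Algorithm 1: PBM-Race**
>
> 1. *Estimation.* Run a uniform race on $V$ in position 1, of length $\lceil\sqrt\tau\rceil$. Let $\hat\theta_k$ be the share of the scores obtained by $k$. Rename the items so that $\hat\theta_1\ge\dots\ge\hat\theta_K$, and let $\hat a=(1,\dots,L)$. If $\min_V\hat\theta_k<1/b$, go to 5. Let $\hat n$ be a cheapest plan that is feasible for $\hat\theta$ and has entries at most $b$, and let $\hat C$ be its cost under $\hat\theta$. If there is no such plan, go to 5.
> 2. *Trial.* Run the trial described below, which returns $i\in\{0,\dots,B\}$. Set $\beta=(1-i/B)\tau'$.
> 3. *Verification.* For $j=1,\dots,L$ in this order, and each $k$ with $\hat n_{k,j}>0$, run a race of length $N$ in position $j$ between $k$ and $r(j)$, with odds $p_k/p_{r(j)}=\beta\hat n_{k,j}\hat\theta_{r(j)}/N$. Display $v_{k,j}$ when $k$ is drawn and $\hat a$ otherwise. The race *passes* if the score of $k$ is within $\tau^{5/6}$ of $\beta\hat n_{k,j}\hat\theta_k$. If it does not, go to 5.
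> 4. *Commitment.* Play $\hat a$ until the end.
> 5. *Fallback.* Run a uniform race on $V$ in position 1, of length $N$. Then play the $L$ items with the highest scores, in decreasing order, until the end.

**The trial.** Play $\hat a$ for $N$ rounds and let $\hat\rho_{l,l}$ be the click frequency in position $l$. Set $\hat\rho_{l,k}=\hat\rho_{l,l}\hat\theta_k/\hat\theta_l$. If an entry of $\hat\rho$ lies outside $[1/b,1-1/b]$, return $0$.

Otherwise consider the weights $c_a\in[0,b]$, for $a\ne\hat a$, such that
$$\sum_{a\ne\hat a}c_aD_a(\hat\rho,\rho')\ge1\qquad\forall\rho'\in\Lambda_{\tau^{-1/2}}(\hat\rho).\tag{6}$$
Choose such weights whose cost $\hat f=\sum_ac_a\Delta_a(\hat\rho)$ is within $1/b$ of the infimum. If there are none, or if $\hat f>\hat C$, return $0$.

Now run up to $B$ blocks of $N$ rounds. In each round, play $a\ne\hat a$ with probability $p_a=c_a\tau'/(BN)$, and $\hat a$ with the remaining probability $p_{\hat a}$. Let $Q_a$ be the law of independent clicks with means $\hat\rho_{l,a_l}$. Let $U_{a,z}$ count the rounds of the block with list $a$ and click vector $z$. The block *passes* if, for all $z$ and all $a\ne\hat a$,
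$$|U_{\hat a,z}/N-Q_{\hat a}(z)|\le1/\tau\qquad\text{and}\qquad|U_{a,z}-Np_aQ_a(z)|\le\tau^{5/6}.$$
When attention is known, we also require $\kappa(t)=\kappa(1)$ throughout the block. Stop at the first failure, and return the number of blocks that passed.

The next proposition shows that no adversary can make a wrong guess look right.

**Proposition 8.** *Let $\theta\in\Theta$, and let $T$ exceed a threshold depending only on $\theta$, $K$ and $L$. Condition on an outcome of Step 1 that leads to Step 2. Suppose that, after renaming, $\theta_k>\theta_m$ for some $m\le L$ and $k>m$. Then, for every adversary, the probability that all verification races in positions $j\le\ell(m)$ pass is at most $1/T$.*

This leads to the main result of the section.

**Theorem 9.** *In each of the four settings, PBM-Race is uniformly efficient. Moreover, when $\theta_1>\dots>\theta_K$:*

1. *for every $\gamma\in\Gamma$, $\ \limsup_T R_T^\gamma(\theta)/\log T\le C(\theta)$;*
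2. *in every stationary PBM, $\ \lim_T\mathbb E R(T)/\log T=f(\kappa\theta^\top)$.*

Thus the same algorithm matches both Theorem 5 and Proposition 3. With known attention it attains (1), whichever position is best for exploring.

In the persistent settings, the proof of Theorem 5 uses only stationary PBMs. Applied to PBM-Race, it shows that $\sup_\kappa f(\kappa\theta^\top)$ equals $C_{\rm kp}$ for known attention and $C_{\rm hp}$ for hidden attention. Drift therefore adds nothing to the worst-case constant as long as attention stays bounded away from zero.

## 5 Examples

**One position.** For $L=1$ the four constants coincide. Since $h(x,y)\ge(y-x)^2/(2y)$ for $x<y$,
$$C(\theta)=\sum_{k\ge2}\frac{\theta_1-\theta_k}{h(\theta_k,\theta_1)}\le\sum_{k\ge2}\frac2{1-\theta_k/\theta_1}.$$
This is the exact constant for the adversarial scaling model of [13] with binary rewards.

**The simulation problem of [10].** Take $L=3$ and $\theta=(0.45,0.35,0.25,0.15,0.05)$. The formulas give the following values.

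| Attention | Known | Hidden |
|---|---|---|
| Persistent | $5.95$ | $20.55$ |
| Arbitrary | $25.39$ | between $25.38$ and $30.47$ |

For comparison, (1) equals $5.59$ at $\kappa=(0.9,0.6,0.3)$.

**Well-separated items.** Let $\theta_k=q^k$ with $q\to0$, so that $h(\theta_k,\theta_j)/\theta_j\to1$ for $k>j$. Then
$$C_{\rm kp}\to K-L,\qquad C_{\rm hp}\to K-1,\qquad C_{\rm ka}\to KL-L(L+1)/2 .$$
Taking $K$ large shows that the factor $L$ in Theorem 7 cannot be improved.

## Conclusion

Logarithmic regret in the PBM requires no stationarity of the users, only that attention decrease along the list. The worst case is reached when attention moves down the page one position at a time, and knowing the examination probabilities then saves at most one sixth of the regret.

Our guarantees are asymptotic and use a known horizon. The lower-order terms of PBM-Race are large, and its trial solves a program with one variable per list, so a practical anytime version remains to be designed. We do not claim that $6/5$ is the best factor in Theorem 7.

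## References

[1] A. Agarwal, R. Niazadeh, P. Patil. Misalignment, learning, and ranking: harnessing users limited attention. arXiv:2402.14013, 2024.

[2] F. Brandão, A. Harrow, J. Lee, Y. Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. ITCS, 2014.

[3] C. Chen, C. Zhao, S. Li. Simultaneously learning stochastic and adversarial bandits under the position-based model. AAAI, 2022.

[4] D. R. Cox. Regression models and life-tables. J. Royal Statistical Society B, 1972.

[5] K. Dong, T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. ICLR, 2023.

[6] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. Mathematics of Operations Research, 2019.

[7] T. L. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control and Optimization, 1997.

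[8] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[9] J. Komiyama, J. Honda, A. Takeda. Position-based multiple-play bandit problem with unknown position bias. NIPS, 2017.

[10] P. Lagrée, C. Vernade, O. Cappé. Multiple-play bandits in the position-based model. NIPS, 2016. arXiv:1606.02448.

[11] T. Lattimore, B. Kveton, S. Li, C. Szepesvári. TopRank: a practical algorithm for online stochastic ranking. NeurIPS, 2018.

[12] T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.

[13] T. Lykouris, V. Mirrokni, R. Paes Leme. Bandits with adversarial scaling. ICML, 2020.

[14] S. Tracà, C. Rudin. Regulating greed over time. arXiv preprint, 2015.

[15] T. Yasuda, A. Nakamura, D. H. Nguyen. Ranking bandits for carousel interfaces with observable browsing depth. arXiv:2610.05220, 2026.

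## A Proof of Lemma 2

Let $\mathcal F_{t-1}$ contain the past and $\nu_t$. Given $\mathcal F_{t-1}$, contestant $k$ scores at round $t$ with probability $\kappa_j(t)p_k\theta_k$. Let $\sigma_i$ be the time of the $i$-th score, and $\sigma_0$ the round preceding the race. For $E\in\mathcal F_{\sigma_{i-1}}$,
$$\mathbb P(E,\ k\text{ is the $i$-th scorer})=p_k\theta_k\,\mathbb E\Big[\mathbf 1_E\sum_{\sigma_{i-1}<t\le\sigma_i}\kappa_j(t)\Big].$$
Summing over $k$ shows that the expectation on the right equals $\mathbb P(E)/\langle p,\theta\rangle$. Both claims follow. ∎

## B Proofs of the Lower Bounds

### B.1 Change of measure

**Lemma 10.** *Consider two environments in which an algorithm has expected regret $o(T^\alpha)$ for all $\alpha>0$. Suppose that, during at least $T/(2L)$ consecutive rounds ending at $T'$, every list costs at least a constant $g>0$ in one or the other environment. Then the divergence between the laws of the observations up to $T'$ is at least $(1-o(1))\log T$.*

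*Proof.* Let $E$ be the event that, in at least half of these rounds, the list costs less than $g$ in the first environment. Markov's inequality gives $\mathbb P(E)\to1$ and $\mathbb P'(E)=o(T^{\alpha-1})$. By data processing, as in [6, 8], the divergence is at least
$$d(\mathbb P(E),\mathbb P'(E))\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2 .\qquad∎$$

### B.2 Proof of Proposition 3

Let $\rho=\kappa\theta^\top$ and assume that the limit inferior is finite. Along a subsequence that attains it, the expected number of plays of each $a\ne a^*$, divided by $\log T$, converges to some $c_a$.

Call an element $\kappa'\lambda^\top$ of $\Lambda_0(\rho)$ *strict* if it is a stationary PBM with $\lambda\in\Theta$ and $\lambda_k>\lambda_{\pi(k)}$ for some $k$. The list $a^*$ is then suboptimal, so Lemma 10 shows that $c$ satisfies the corresponding constraint of (2). Since $d(p,\cdot)$ is continuous with values in $[0,\infty]$, it remains to show that strict elements are dense.

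Take an element with $\lambda_k\ge\lambda_{\pi(k)}$. Zero entries of $\lambda$ can only have indices $i>L$ with $i\ne k$, so we may perturb them to be positive. Let $\lambda^\circ$ be $\theta$ multiplied on $\mathcal T_k$ by a factor slightly above $\theta_{\pi(k)}/\theta_k$, and let $\kappa^\circ_l=\rho_{l,l}/\lambda^\circ_l$. This pair is strict. In the known case we necessarily have $k>L$, so $\kappa^\circ=\kappa$.

The coordinatewise interpolations $\big((\kappa')^{1-s}(\kappa^\circ)^s,\ \lambda^{1-s}(\lambda^\circ)^s\big)$ are strict for $s\in(0,1]$, and converge to the given element as $s\to0$. ∎

### B.3 Proof of Lemma 4

For (5), apply (4) to the vector $\lambda$ that equals $\theta$ except that $\lambda_k=\theta_m$.

Conversely, suppose that attention is known and that $n$ satisfies (5). Set every $n_{j,j}$ to a large value $W$, which costs nothing. Let $\lambda_k\ge\lambda_m$ with $m\le L$ and $k>m$, and normalize $\lambda_0=1$. Using (5) if $k>\ell(m)$, and $n_{k,k}=W$ otherwise, we get
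$$I_{\ell(m)}(n;\theta,\lambda)\ge W\,h(\theta_m,\lambda_m)+\frac{h(\theta_k,\lambda_k)}{h(\theta_k,\theta_m)}.$$
If the first term is below $1$, then $\lambda_k\ge\lambda_m\ge\theta_m-o(1)$ as $W\to\infty$, and the second term is at least $1-o(1)$. Hence, for any $\eta>0$, the plan $(1+\eta)n$ is feasible once $W$ is large. ∎

### B.4 Proof of Theorem 5

Let $\zeta_\varepsilon=\liminf_T\mathbb E R(T)/\log T$ under the process of Step 1 in Section 3.2. We prove that $\zeta:=\liminf_{\varepsilon\to0}\zeta_\varepsilon\ge C(\theta)$, and may assume $\zeta<\infty$.

Take a sequence $\varepsilon\to0$ along which $\zeta_\varepsilon\to\zeta$. Let $N_{k,j}$ be the number of rounds of type $(k,j)$. By the cost bound of Step 1, we can extract a sequence of horizons along which $\varepsilon^j\mathbb E N_{k,j}/\log T\to n^\varepsilon_{k,j}$, with
$$\sum_{k>j}n^\varepsilon_{k,j}(\theta_j-\theta_k-2\varepsilon)\le\zeta_\varepsilon .$$
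The plans $n^\varepsilon$ are bounded. Along a further subsequence they converge to a plan $n$ of cost at most $\zeta$.

Fix $m\le L$, $k>m$ and $\lambda\in\Theta$ with $\lambda_k>\lambda_m$. If attention is known, assume also that $\lambda_l=\theta_l$ for $l\le\ell(m)$. Let $T'=T$ in the persistent setting, and let $T'$ be the end of period $m$ otherwise.

The alternative environment has parameter $\lambda$, the attention $\kappa'(t)$ of Step 2 up to $T'$, and no attention afterwards. For small $\varepsilon$ it is admissible and its nonzero examination probabilities decrease strictly. If attention is known, then $\kappa'(t)=\kappa(t)$ for $t\le T'$, so the announcements carry no information.

Consider period $m$, or the whole horizon in the persistent setting. There, a list that starts with $(1,\dots,\ell(m))$ is suboptimal in the alternative environment, and every other list is suboptimal in the true one. Only types with $j\le\ell(m)$ occur up to $T'$. Lemma 10 and (3) therefore give
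$$\sum_{j\le\ell(m)}\sum_{i>j}n^\varepsilon_{i,j}\big(h(\theta_i,\lambda_i\theta_j/\lambda_j)+O(\varepsilon)\big)\ge1 .$$
Let $\varepsilon\to0$, and extend the result to $\lambda_k=\lambda_m$ by continuity.

If attention is hidden, the inequality is invariant under scaling of $\lambda$, so $n$ is feasible. If it is known, changing only $\lambda_k$ with $k>\ell(m)$ gives (5), and Lemma 4 applies. In both cases $\zeta\ge C(\theta)$. ∎

## C Evaluation of the Constants

### C.1 Proof of Theorem 6

**Known, persistent.** The constraints (5) reduce to $\sum_jn_{k,j}\ge1/h(\theta_k,\theta_L)$ for $k>L$. The cheapest position is $j=L$.

**Known, arbitrary.** Fix $k\ge2$ and let $S_m=\sum_{j\le m}n_{k,j}$. Summation by parts gives
$$\sum_{j\le\pi(k)}n_{k,j}(\theta_j-\theta_k)=\sum_{m<\pi(k)}(\theta_m-\theta_{m+1})S_m+(\theta_{\pi(k)}-\theta_k)S_{\pi(k)} .$$
The constraints are $S_m\ge1/h(\theta_k,\theta_m)$ for $m\le\pi(k)$. These lower bounds increase with $m$, so they can all be met with equality. This defines a plan $n^*$, which is the unique minimizer apart from the free entries $n_{j,j}$. Summing over $k$ gives the formula for $C_{\rm ka}$.

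**Hidden, persistent.** Take $n_{k,\pi(k)}=1/h(\theta_k,\theta_{\pi(k)})$ and set all other entries to zero. If $\lambda_k\ge\lambda_m$ for an ancestor $m$ of $k$, then some edge on the path between them has $\lambda_i\ge\lambda_{\pi(i)}$. That edge contributes at least $1$ to $I_L$. So the plan is feasible, and it has the announced cost.

Conversely, let $n$ be feasible and put $\omega_k=\theta_{\pi(k)}/\theta_k$. Apply (4) to the vector $\theta$ multiplied by $\omega_k$ on $\mathcal T_k$. The only pairs $(i,j)$ that contribute have $i\in\mathcal T_k$ and $j\notin\mathcal T_k$. Hence
$$F_k:=\sum_{i\in\mathcal T_k,\ j\notin\mathcal T_k}n_{i,j}\theta_i\ge\frac1{h(1,\omega_k)} .$$
For a fixed pair $(i,j)$, let $k$ range over the indices with $i\in\mathcal T_k$ and $j\notin\mathcal T_k$. Then
$$\theta_j-\theta_i=\theta_i\Big(\prod_k\omega_k-1\Big)\ge\theta_i\sum_k(\omega_k-1).$$
The cost of $n$ is therefore at least
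$$\sum_{k\ge2}(\omega_k-1)F_k\ge\sum_{k\ge2}\frac{\theta_{\pi(k)}-\theta_k}{h(\theta_k,\theta_{\pi(k)})}.\qquad∎$$

### C.2 Proof of Theorem 7

We first show that two comparisons in series are at least as informative as the rule for electrical conductances would suggest.

**Lemma 11.** *For $0<x<z$, $u,w>0$ and $0<s\le s'$,*
$$u\,h(x,s')+w\,h(z,s)\ge\frac{uw}{u+w}\,h(x,z).$$

*Proof.* Let $\sigma$ be the projection of $s$ onto $[x,z]$. Then $h(x,s')\ge h(x,\sigma)$ and $h(z,s)\ge h(z,\sigma)$. The left-hand side is thus at least
$$u\int_x^\sigma\frac{v-x}{v}\,dv+w\int_\sigma^z\frac{z-v}{v}\,dv\ \ge\ \int_x^z\min\Big\{u,\ w\frac{z-v}{v-x}\Big\}\,\frac1v\,(v-x)\,dv .$$
Both the minimum and $1/v$ are nonincreasing in $v$. Under the probability measure proportional to $(v-x)\,dv$ on $[x,z]$, the minimum has mean $uw/(u+w)$, as the area of a triangle shows. The claim follows from Chebyshev's association inequality and $\int_x^z(v-x)\,dv/v=h(x,z)$. ∎

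**The factor 6/5.** We show that $\frac65n^*$ is feasible for hidden, arbitrary attention. For $y>x$, let
$$g_x(y)=-\frac{\partial}{\partial y}\frac1{h(x,y)}=\frac{y-x}{y\,h(x,y)^2}.$$
Put $J_1=(\theta_1,\infty)$, and $J_j=(\theta_j,\theta_{j-1})$ for $j\ge2$. Then $n^*_{k,j}=\int_{J_j}g_{\theta_k}$ for $k>j$.

Let $m\le L$, $k>m$ and $\lambda_k\ge\lambda_m$, and write $x=\theta_k$ and $z=\theta_m$. For $j<m$, the pairs $(k,j)$ and $(m,j)$ contribute to $I_m$ the amount
$$\int_{J_j}\Big[g_x(y)\,h\Big(x,\frac{\lambda_k\theta_j}{\lambda_j}\Big)+g_z(y)\,h\Big(z,\frac{\lambda_m\theta_j}{\lambda_j}\Big)\Big]dy\ \ge\ h(x,z)\int_{J_j}\frac{g_xg_z}{g_x+g_z},$$
by Lemma 11. The pair $(k,m)$ contributes at least $h(x,z)\int_{J_m}g_x$. Therefore
$$I_m(n^*;\theta,\lambda)\ge h(x,z)\int_z^\infty\frac{g_x(y)\,dy}{1+g_x(y)/g_z(y)} .$$

The quantity $h(x,y)/(y-x)^2=\int_0^1s\,ds/((1-s)x+sy)$ decreases in $x$. It follows that
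$$\frac{g_x(y)}{g_z(y)}=\frac{y-x}{y-z}\cdot\frac{h(z,y)^2}{h(x,y)^2}\le\Big(\frac{y-z}{y-x}\Big)^3 .$$
Now substitute $t=h(x,z)/h(x,y)$, for which $dt=-h(x,z)g_x(y)\,dy$. Convexity of $h(x,\cdot)$ gives $t\le(z-x)/(y-x)$, so the last display is at most $(1-t)^3$. Thus
$$I_m(n^*;\theta,\lambda)\ge\int_0^1\frac{dt}{1+(1-t)^3}=\frac{\log2}3+\frac{\pi}{3\sqrt3}=0.8356\ldots>\frac56 .$$

**The lower bound.** Feasible plans satisfy (5), so $C_{\rm ha}\ge C_{\rm ka}$.

The infimum defining $C_{\rm ha}$ is attained, since the feasible set is closed and all cost coefficients are positive. Equality would therefore force $n^*$ to be feasible. For $L\ge2$ and $K\ge3$, take
$$\lambda=(\theta_1,s\theta_2,s\theta_2,s\theta_4,\dots,s\theta_K).$$
At $s=1$, the quantity $I_2(n^*;\theta,\lambda)$ equals $1$ and has derivative $n^*_{3,1}(\theta_2-\theta_3)>0$. So (4) fails for $s$ slightly below $1$.

**The factor $L$.** The plan $n_{k,j}=1/h(\theta_k,\theta_j)$, for $k>j$, is feasible. By convexity, $(y-x)/h(x,y)$ decreases in $y>x$. Each of the at most $L$ cost terms of item $k$ is therefore at most the term with $j=\pi(k)$. ∎

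## D Proof of Proposition 8

Items carry their new names. Constants in $O(\cdot)$ depend only on $\theta$, $K$ and $L$. Probabilities for a race or a block are conditional on the history at its start.

### D.1 Evidence from a race

Consider the verification race $(k,j)$, and write
$$n=\hat n_{k,j},\qquad x=\hat\theta_k,\qquad y=\theta_k\hat\theta_{r(j)}/\theta_{r(j)} .$$
Step 1 ensures that $n\le b$, that $y=O(1)$, and that $x/y$ and $y/x$ are both $O(b)$. By Lemma 2, the score $S$ of $k$ is binomial with parameters $N$ and $q$, where
$$Nq=\frac{\beta ny}{1+\beta ny/N}=\beta ny-O(b^2/\tau^2).\tag{7}$$
Hence
$$\mathbb E(x/y)^S\le\exp\big(Nq(x/y-1)\big)=\exp\big(\beta n(x-y)+O(1)\big).$$
If the race passes, then $S\log(x/y)\ge\beta nx\log(x/y)-O(b\tau^{5/6})$. Markov's inequality gives
$$\mathbb P(\text{the race passes})\le\exp\big(-\beta n\,h(x,y)+O(b\tau^{5/6})\big).\tag{8}$$

### D.2 Evidence from a block

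Let $M_a$ be the linear map that sends the law of $Y$ to the law of $Z$ under list $a$. It is the tensor product of the matrices $\left(\begin{smallmatrix}1&0\\1-\theta_{a_l}&\theta_{a_l}\end{smallmatrix}\right)$, so it is invertible.

Let $\bar\nu$ and $\bar\kappa$ be the averages of $\nu_t$ and $\kappa(t)$ over the block. By the Azuma-Hoeffding inequality, the event
$$H=\big\{|U_{\hat a,z}/N-p_{\hat a}\,(\bar\nu M_{\hat a})(z)|\le1/\tau\ \text{ for all }z\big\}$$
fails with probability $O(e^{-\tau^2/2})$. Let $H^+$ be the event that $H$ holds and the block passes. Since $p_{\hat a}=1-O(1/\tau)$, on $H^+$ we have
$$\bar\nu M_{\hat a}=Q_{\hat a}+O(1/\tau),\qquad\bar\kappa\in\mathcal K,\qquad\max_l|\bar\kappa_l\theta_l-\hat\rho_{l,l}|\le c_1/\tau\tag{9}$$
for a constant $c_1$. This holds whether or not $\hat a$ is optimal.

If no $\kappa'\in\mathcal K$ satisfies the last inequality of (9), then $H^+$ is empty. Otherwise fix such a $\kappa'$ before the block starts, and let $\rho'=\kappa'\theta^\top$.

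The hypothesis of the proposition implies that $\theta_i>\theta_{\pi(i)}$ for some $i$. Hence $\rho'\in\Lambda_{\tau^{-1/2}}(\hat\rho)$ and (6) applies. The entries of $\rho'$ lie in $[\min_k\theta_k/(2b),\ \max_k\theta_k]$, the extrema being over real items.

Let $\nu'$ be the product law with means $\kappa'$, and let $Q'_a=\nu'M_a$. The product laws $Q'_{\hat a}$ and $Q_{\hat a}$ differ by $O(1/\tau)$. By (9) and the invertibility of $M_{\hat a}$, we get $\bar\nu=\nu'+O(1/\tau)$ on $H^+$. Consequently, on $H^+$,
$$\bar\nu M_a=Q'_a+O(1/\tau)\qquad\text{for every list }a.\tag{10}$$
An adversary who imitates a stationary PBM on the list $\hat a$ must thus behave, on average, like a stationary PBM on all lists.

We conclude with a likelihood-ratio supermartingale, as in adversarial hypothesis testing [2]. Put $\Phi_{\hat a}=1$, and $\Phi_a=Q_a/Q'_a$ for $a\ne\hat a$. Then $b^{-L}\le\Phi_a\le O(b^L)$ and $\langle Q'_a,\Phi_a\rangle=1$. The conditional mean of $\Phi_{A(t)}(Z(t))$ is $1+\xi_t$, where
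$$\xi_t=\sum_{a\ne\hat a}p_a\big(\langle\nu_tM_a,\Phi_a\rangle-1\big).$$
So the product of $\Phi_{A(t)}(Z(t))e^{-\xi_t}$ over the block has expectation at most $1$.

On $H^+$, equation (10) and $Np_a=O(b\tau)$ give $\sum_t\xi_t=O(b^{L+1})$. The passing condition and (6) give
$$\sum_t\log\Phi_{A(t)}(Z(t))\ge\sum_{a\ne\hat a}Np_aD_a(\hat\rho,\rho')-O(b\tau^{5/6})\ge\tau'/B-O(b\tau^{5/6}).$$
Applying Markov's inequality and adding the probability that $H$ fails, we obtain
$$\mathbb P(\text{the block passes})\le\exp\big(-\tau'/B+O(b\tau^{5/6})\big).\tag{11}$$

### D.3 Combining the evidence

The quantities $n\,h(x,y)$ in (8), summed over positions $j\le\ell(m)$, add up to $I_{\ell(m)}(\hat n;\hat\theta,\theta)$. This is at least $1$, because $\hat n$ is feasible for $\hat\theta$ and $\theta_k>\theta_m$.

By successive conditioning, the probability that the trial returns $i$ and all these races pass is at most
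$$\exp\big(-i\tau'/B-(1-i/B)\tau'+O(b^3\tau^{5/6})\big)=\frac1T\exp\big(-\tau/b+O(b^3\tau^{5/6})\big).$$
For large $T$, the sum over $i=0,\dots,B$ is at most $1/T$. ∎

## E Regret Analysis for PBM-Race (Theorem 9)

Constants may now also depend on $\gamma$. The estimates in E.1 and E.2 are uniform over adversaries.

### E.1 A crude bound

Let $\theta\in\Theta$, with ties allowed. By (F1) and Lemma 2, Step 1 costs $O(\sqrt\tau)$ in expectation. We claim that, given any outcome of Step 1, the remaining expected regret is $O(BN)$.

The trial lasts at most $(B+1)N$ rounds. The race of Step 5 costs $O(N)$. It misorders two unequal items with probability $e^{-\Omega(N)}$, so the rest of Step 5 costs $O(1)$.

If $\hat a$ lists the best items in order, each verification race costs $O(N)$ by (F1) and Lemma 2, and Step 4 costs nothing.

Otherwise, let $m\le L$ be the smallest index such that $\theta_k>\theta_m$ for some $k>m$. Each race in a position $j\le\ell(m)$ again costs $O(N)$:

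- with arbitrary attention, $j\le m$, so (F1) applies;
- with persistent attention, a round costs at most $L\le L\kappa_j(t)/\gamma$.

By Proposition 8, the later races and Step 4 are reached with probability at most $1/T$. They add at most $L$ to the expected regret. This proves the claim, and with it uniform efficiency.

### E.2 The worst-case constant

Now let $\theta_1>\dots>\theta_K$ and put $\theta^\circ=\theta/\sum_{k\in V}\theta_k$. Consider the event
$$G=\big\{|\log(\hat\theta_k/\theta^\circ_k)|\le\tau^{-1/5}\ \text{ for all }k\in V\big\}.$$
By Lemma 2 and Hoeffding's inequality, $\mathbb P(G^c)\le e^{-\Omega(\tau^{1/10})}$. By E.1, the regret incurred after Step 1 on $G^c$ is $o(1)$ in expectation. From now on we work on $G$, where $\hat a=a^*$ for large $T$.

**Controlling the plan.** We have $x+h(x,y)=x(e^v-v)$ with $v=\log(y/x)$, and the map $v\mapsto\log(e^v-v)$ is 2-Lipschitz. Hence, for a fixed plan $n$ and uniformly in $\lambda$,
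$$I_\ell(n;\hat\theta,\lambda)\ge(1-o(1))\,I_\ell(n;\theta^\circ,\lambda)-o(1).$$
Let $n$ be feasible for $\theta^\circ$ and let $\eta>0$. For large $T$, the plan $(1+\eta)n$ is then feasible for $\hat\theta$ and has entries at most $b$. So Step 1 leads to Step 2, and
$$\hat C\le C(\theta)+o(1).\tag{12}$$

**Controlling the trial.** Its first $N$ rounds cost nothing. The expected regret of a block is the expectation of
$$W=\frac{\tau'}B\sum_{a\ne\hat a}c_a\Delta_a(\bar\kappa\theta^\top).$$
We always have $W=O(b\tau/B)=O(\tau/b)$.

On $H^+$, equation (9) and the definition of $\hat\rho$ give $\bar\kappa\theta^\top=\hat\rho+O(\tau^{-1/5})$. Thus $W=(\tau'/B)(\hat f+o(1))$ on that event. At most one block fails, and the probability that $H$ fails in some block is negligible. The trial therefore costs $\tau'\,\mathbb E[\mathbf 1_G\,(i/B)\hat f]+o(\tau)$, where $(i/B)\hat f$ is read as $0$ when $i=0$.

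**Controlling the verification.** In the notation of D.1, we have $y=\hat\theta_k+O(\tau^{-1/5})$. By (F2), Lemma 2 and (7), the expected cost of race $(k,j)$ is at most
$$\frac{Np_k(\theta_j-\theta_k)}{\langle p,\theta\rangle}=Nq\Big(\frac{\theta_j}{\theta_k}-1\Big)\le\beta\hat n_{k,j}(\hat\theta_j-\hat\theta_k)+O(b\tau^{4/5}).$$
So Step 3 costs at most $\beta\hat C+o(\tau)$.

Each score has variance $O(b\tau)$, and its mean is within $O(b\tau^{4/5})=o(\tau^{5/6})$ of its target. By Bernstein's inequality, a race fails with probability $e^{-\Omega(\tau^{2/3}/b)}$. The fallback thus adds $o(1)$, and Step 4 costs nothing.

Collecting the terms,
$$\mathbb E R(T)\le\tau'\,\mathbb E\Big[\mathbf 1_G\Big(\frac iB\hat f+\Big(1-\frac iB\Big)\hat C\Big)\Big]+o(\tau).\tag{13}$$
Since $i>0$ implies $\hat f\le\hat C$, the first statement follows from (12).

### E.3 The stationary constant

Consider a stationary PBM and let $\rho=\kappa\theta^\top$. With probability tending to one, the following all hold: $G$ occurs, the trial ends before round $T$, and $|\hat\rho_{l,l}-\rho_{l,l}|\le\tau^{-3/2}$ for every $l$. On this event $\hat\rho=\rho+O(\tau^{-1/5})$.

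Let $c$ satisfy the constraints of (2), and let $\eta>0$. Then $(1+\eta)c$ satisfies (6) for large $T$. Otherwise, by compactness and lower semicontinuity of $D_a$, a sequence of violating matrices would have a limit point $\rho'\in\Lambda_0(\rho)$ with $(1+\eta)\sum_ac_aD_a(\rho,\rho')\le1$, a contradiction. Hence the trial finds weights, and $\hat f\le f(\rho)+o(1)$.

In a block, $U_{\hat a,z}/N$ has bias $O(\tau^{-3/2})$ relative to its target and variance at most $1/N$. For $a\ne\hat a$, the count $U_{a,z}$ has bias $O(b\tau^{4/5})$ and variance $O(b\tau)$. By Chebyshev's inequality, the probability that some block fails is $O(Bb\tau^{-2/3})=o(1)$.

With probability tending to one, therefore, either $\hat f>\hat C$ and $i=0$, or $\hat f\le\hat C$ and $i=B$. In both cases the convex combination in (13) equals $\min(\hat f,\hat C)\le f(\rho)+o(1)$. On the rest of $G$ it is at most $C(\theta)+o(1)$.

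Thus $\limsup_T\mathbb E R(T)/\log T\le f(\rho)$. Proposition 3 gives the reverse inequality. ∎
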